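# A sharp Denjoy–Carleman threshold for the maximum principle on subintervals under pointwise inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum principle of McAsey and Mou allows pointwise constraints that contain an integral over the remaining time. Its multiplier may then be concentrated at the final time and say nothing about the control. We ask whether an optimal control must satisfy the principle nontrivially at least on some subinterval. In every non-quasianalytic Denjoy–Carleman class we construct a problem with one inequality constraint whose unique optimal control does so on no subinterval.

The example is sharp. Suppose that the data lie in a quasianalytic class, the control set is compact and subanalytic, and the active pure state inequalities have positively independent gradients. Then every measurable optimal control has nondegenerate multipliers on subintervals with dense union, without any controllability condition. A polynomial example shows that they need not exist on the whole open interval.

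*Keywords:* Maximum principle; Pointwise constraints; Degeneracy; Quasianalytic classes

## 1. Introduction

McAsey and Mou [15] derive a general maximum principle from a multiplier rule on metric spaces. A distinctive feature of their setting is that a pointwise constraint may contain an integral over $[t,b]$. We study how far the nontriviality assertion of their principle can be strengthened for inequality constraints of this form.

A *process* is a pair $(x,u)$ with $u:[a,b]\to U$ measurable, $x:[a,b]\to\mathbb R^n$ absolutely continuous, and $x'=f(t,x,u)$ a.e. Let $Q\subset\mathbb R^{2n}$ be any set.

**Problem.** Minimize $J^0=\int_a^bL^0(t,x,u)\,dt+h^0(x(a),x(b))$ over processes with $(x(a),x(b))\in Q$ and

$$J^i(t)=\int_t^bL^i(r,x(r),u(r))\,dr+h^i(t,x(t))\le0,\qquad t\in[a,b],\quad i=1,\dots,M.\tag{1}$$

The constraints with $i\le N$ are called *tail constraints*. For $N<i\le M$ we assume $L^i\equiv0$, and call the constraints *pure*. Isoperimetric constraints can be included in $Q$ by adding states.

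**Definition 1.** A *multiplier* for a feasible process $(x_0,u_0)$ on an open interval $I\subset(a,b)$ consists of a number $\lambda^0\ge0$ and left-continuous functions $\Psi^1,\dots,\Psi^M,p$ on $I$. Each $\Psi^i$ is nondecreasing, $\Psi^i\ge0$ for $i\le N$, and $p$ is locally of bounded variation. With $H=\lambda^0L^0+\sum_{i\le N}\Psi^i(t)L^i+p(t)\cdot f$, we require

$$\begin{cases}d\Psi^i\text{ is carried by }\{t:J^i(t)=0\},\\ dp=-H_x(t,x_0,u_0)\,dt-\sum_{i=1}^Mh^i_x(t,x_0)\,d\Psi^i,\\ H(t,x_0(t),v)\ge H(t,x_0(t),u_0(t))\text{ for all }v\in U,\text{ for a.e. }t\in I.\end{cases}\tag{2}$$

The multiplier is *trivial* if $\lambda^0+\sum_{i\le N}\Psi^i+|p|$ vanishes identically. It is *nondegenerate* if this sum is positive throughout $I$.

No transversality condition is imposed, and the measures may have infinite mass near the ends of $I$.

The functions supplied by [15, Theorem 2] restrict to a multiplier on $(a,b)$, with $p+q$ there in place of $p$. However, the nontriviality condition of that theorem also counts mass at the endpoints. If $h^i=0$ in a tail constraint, then $J^i(b)=0$ for every process. A unit mass at $b$ then satisfies all the conclusions of the theorem, whether or not the feasible process is optimal.

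For pure constraints this degeneracy is well known. It is usually excluded by controllability or inward pointing conditions; see [2,3,10–12,16]. The standard example (see [2]) minimizes $\int_0^1u\,dt$ subject to $x'=tu$, $x(0)=0$, $x\ge0$. It still has the nondegenerate multiplier $\lambda^0=1$, $p=-1/t$ on $(0,1)$. In a recent example with mixed constraints [5], the irregularity is likewise confined to an endpoint. One might therefore hope to obtain nontrivial multipliers in general by allowing infinite mass or by passing to subintervals. Theorem 1 identifies the Denjoy–Carleman classes in which subintervals suffice. Proposition 4 shows that infinite mass alone does not suffice, even for polynomial data.

## 2. A maximum principle on subintervals

Let $1=\omega_0\le\omega_1\le\cdots$ be logarithmically convex, with $\sup_j(\omega_{j+1}/\omega_j)^{1/(j+1)}<\infty$. The *Denjoy–Carleman class* $\mathcal C$ consists of the smooth functions that locally satisfy

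$$|\partial^\alpha\phi|\le c^{|\alpha|+1}\,|\alpha|!\,\omega_{|\alpha|}\quad\text{for all }\alpha$$

with some constant $c$. It is *quasianalytic* if a function in it with connected domain is determined by its Taylor series at one point. By the Denjoy–Carleman theorem this holds exactly when $\sum_j\omega_j/((j+1)\omega_{j+1})=\infty$. Otherwise $\mathcal C$ contains nonzero functions of compact support.

The choice $\omega_j=1$ gives the analytic functions. The class with $\omega_j=\prod_{i=1}^j\log^s(i+e)$, $s\geq 0$, is quasianalytic exactly when $s\le1$. The Gevrey classes of order greater than one are not quasianalytic.

**Assumptions.** Let $(x_0,u_0)$ be an optimal process.

(H1) $U$ is a compact subanalytic subset of a Euclidean space.

(H2) $f,L^0,\dots,L^N,h^1,\dots,h^M$ are of class $\mathcal C$ on a neighborhood of $[a,b]\times\mathbb R^n\times U$.

(H3) For each $t\in(a,b)$, the gradients $h^i_x(t,x_0(t))$ of the active pure constraints are positively linearly independent.

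**Theorem 1.** *Let $\mathcal C$ be a Denjoy–Carleman class.*

*(a) Suppose that $\mathcal C$ is not quasianalytic. There is an autonomous problem satisfying* (H1)–(H3)*, with $n=2$, $U=[-1,1]^2$ and a single tail constraint, whose unique optimal process has only trivial multipliers on every open interval. This process is a uniform limit of feasible processes with $J^1(t)<0$ for all $t<b$. There is also such a problem with $n=3$ and the single pure constraint $x_3\le0$.*

*(b) Suppose that $\mathcal C$ is quasianalytic and* (H1)–(H3) *hold. Then every open interval in $(a,b)$ contains an open subinterval on which $(x_0,u_0)$ has a nondegenerate multiplier, with $p$ and all $\Psi^i$ Lipschitz.*

Part (b) assumes no regularity of $u_0$ or of the contact set, no convexity, and nothing about the order of the constraints. Assumption (H3) does not involve the dynamics, and it is void when there are only tail constraints. It cannot be omitted. Indeed, minimize $-\int u^2dt$ subject to $x'=u\in[-1,1]$, $x\le0$, $-x\le0$. Then $u_0=0$, and (2) forces $\lambda^0=0$ and $p=0$.

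The example in (a) uses the mechanism of Osgood's uniqueness criterion; a related obstruction to reaching boundary points appears in [4]. The proof of (b) adapts two known ideas. One is Sussmann's method of repeatedly lifting an analytic system by its adjoint equation and reducing its control set [19]. The other is facial reduction [8] with its Hölder error bounds [18], which we apply to the adjoint equation.

We give the example first. The proof of (b) rests on two technical results, Theorems 2 and 3, which are proved in Sections 3 and 4.

**Proof of Theorem 1** *(Part I: The example).* Take a nonzero function in $\mathcal C(\mathbb R)$ with compact support. Integrating its square, translating and scaling, we get $\varphi$ with $0\le\varphi\le1$ that is positive exactly on $(0,\infty)$. It satisfies the estimates of $\mathcal C$ uniformly on $\mathbb R$. Hence

$$\rho(v)=\sum_{j\ge1}2^{-j-1}e^{-j^2}\big[\varphi(v-1/j)+\varphi(-v-1/j)\big]$$

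is of class $\mathcal C$. Only terms with $j>1/|v|$ contribute, so $0<\rho(v)\le e^{-1/v^2}$ for $v\ne0$.

On $[0,1]$ take $h^0=h^1=0$, leave $x(0)$ free, and put

$$\begin{gathered}x_1'=u_1\rho(u_1),\qquad x_2'=u_2,\qquad x(1)=0,\\ L^0=13u_2^2-x_1,\qquad L^1=u_1^2\rho(u_1)-x_1-x_2^4.\end{gathered}\tag{3}$$

The zero process is feasible and has cost $0$. For any feasible process let

$$\mathcal E=\int_0^1u_2^2\,dt\le1,\qquad V(t)=\int_t^1|u_1|\rho(u_1)\,dr.$$

Then $|x_1|\le V$ and $x_2^4\le\mathcal E^2$. For $R\ge1$, considering $|v|\ge1/R$ and $|v|<1/R$ separately gives

$$|v|\rho(v)\le Rv^2\rho(v)+e^{-R^2}.$$

The tail constraint therefore yields $V(t)\le R\int_t^1V\,dr+R\mathcal E^2+e^{-R^2}$. By Gronwall's inequality,

$$V(0)\le\big(R\mathcal E^2+e^{-R^2}\big)e^R.\tag{4}$$

If $\mathcal E=0$, let $R\to\infty$ to get $u=0$ a.e. If $\mathcal E>0$, choose $R\ge1$ with $\mathcal E=e^{(1-R^2)/2}$. Then (4) gives

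$$V(0)\le(R+1)e^R\mathcal E^2\le e^{2R+(1-R^2)/2}\,\mathcal E\le e^{5/2}\mathcal E<13\mathcal E,$$

so $J^0>0$. Thus the zero process is the unique optimal process. It is the uniform limit of the processes with $u=(0,\varepsilon)$, for which $J^1(t)=-\varepsilon^4(1-t)^5/5$.

Now take a multiplier on any open interval. The minimum condition says that, for a.e. $t$,

$$\rho(v_1)\big(\Psi^1v_1^2+p_1v_1\big)+13\lambda^0v_2^2+p_2v_2\ge0\quad\text{for all }v\in U.$$

Since $\rho(v_1)>0$ for $v_1\ne0$, this forces $p=0$. The adjoint equation $dp_1=(\lambda^0+\Psi^1)\,dt$ then gives $\lambda^0=0$ and $\Psi^1=0$.

For the version with a pure constraint, add the state $x_3'=-L^1$, $x_3(1)=0$, and replace the tail constraint by $x_3\le0$. The same argument applies with $-p_3$ in place of $\Psi^1$, since the minimum condition gives both $p_1=0$ and $-p_3\ge0$. □

From now on $\mathcal C$ is quasianalytic. We use the following known facts.

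(F1) The class $\mathcal C$ is closed under products, composition and differentiation, and the inverse function theorem holds in it [7]. Flows of $\mathcal C$ vector fields are of class $\mathcal C$ [13].

(F2) The structure generated over the real field by restrictions of $\mathcal C$ functions to compact cubes is o-minimal, model complete and polynomially bounded [17]. The word *definable* refers to this structure; compact subanalytic sets are definable. Definable families of nonempty sets have definable selections. A definable map on an open set is $C^2$ outside a closed definable set with empty interior. If $\phi,\psi$ are continuous and definable on a compact set and $\{\phi=0\}\subset\{\psi=0\}$, then $|\psi|\le c|\phi|^\gamma$ for some $c,\gamma>0$ (Łojasiewicz's inequality). See [9].

(F3) Let $\phi\not\equiv0$ be of class $\mathcal C$ on a connected open set $O\subset\mathbb R^k$, and let $K\subset O$ be compact. By resolution of singularities [7, Section 5], there is a $\mathcal C$ map $\Phi$ from a $k$-manifold into $O$ such that $K$ lies in the image of a compact set and $\phi\circ\Phi$ is locally a monomial times a nonvanishing function. Restricting to coordinate hyperplanes, we can cover $K\cap\{\phi=0\}$ by finitely many sets $\Phi_l([-1,1]^{k-1})$. Each $\Phi_l$ is a $\mathcal C$ map from a neighborhood of the cube into $O$.

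It follows from (F2) that *every definable set is a countable union of $\mathcal C$ submanifolds*. Indeed, by model completeness it is a linear image of a countable union of sets given by $\mathcal C$ equations and strict inequalities. On a connected coordinate patch, the zeros of a $\mathcal C$ function $\phi\not\equiv0$ lie in the countably many hypersurfaces $\{\partial^\alpha\phi=0,\ \nabla\partial^\alpha\phi\ne0\}$. Apply this to the equations and to the Jacobian minors of the linear map, and use induction on dimension. The sets become countable unions of manifolds on which the map has constant rank, and the rank theorem applies.

Next we turn the integrals into states. Put

$$z=(z^0,\dots,z^N,x)\in\mathbb R^d,\qquad w=(u,s)\in\mathbb U=U\times[0,1]^{N+1},$$

and consider the system

$$z'=F(t,z,w)=(L^0+s^0,\dots,L^N+s^N,f),\qquad g(t,z)\le0.\tag{5}$$

Here $g^i=h^i-z^i$ for $1\le i\le N$, and $g^i=h^i$ for $i>N$. The optimal process gives a solution $(z_0,w_0)$ with $z_0^i(t)=-\int_t^bL^i\,dr$ and $w_0=(u_0,0)$. By (H3), the active gradients $g^i_z$ along it are positively independent.

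Let $\mathbf e$ be the unit vector along the $z^0$ axis. For $a<t_1<t_2<b$ and $\sigma>0$,

$$\text{no solution of (5) on }[t_1,t_2]\text{ joins }z_0(t_1)\text{ to }z_0(t_2)-\sigma\mathbf e.\tag{6}$$

Otherwise, insert its components $(x,u)$ into $(x_0,u_0)$. Since $s^i\ge0$, the new process satisfies $J^i\le g^i\le0$. It has the same endpoints, and its cost is lower by at least $\sigma$.

Since $w_0$ is only measurable, we shall embed a piece of $z_0$ in a family of trajectories that can replace it.

**Definition 2.** A *model* on an open interval $I\subset(a,b)$ consists of the following data.

- A connected open set $\Omega\subset\mathbb R^k$ and a finite disjoint union $\Theta$ of cubes $[-1,1]^r$, possibly of different dimensions $r\ge0$. We write $\hat\Theta$ for the corresponding union of cubes $(-2,2)^r$.
- Maps $\kappa:\Omega\to(a,b)\times\mathbb R^d$, $\hat w:\Omega\times\hat\Theta\to\mathbb U$ and $X:\Omega\times\hat\Theta\to\mathbb R^k$ of class $\mathcal C$, with
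$$D\kappa(m)X(m,\theta)=\big(1,F(\kappa(m),\hat w(m,\theta))\big).\tag{7}$$
- A measurable $\theta_0:I\to\Theta$ and a solution $m_0:I\to\Omega$ of $m_0'=X(m_0,\theta_0)$, with $\kappa(m_0(t))=(t,z_0(t))$ and $\hat w(m_0,\theta_0)=w_0$ a.e.

A *path* is a solution in $\Omega$ of $m'=X(m,\theta(t))$, with $\theta(\cdot)$ measurable and $\Theta$-valued. By (7), $\kappa$ maps it onto the graph of a solution of $z'=F$. A *subarc* is the image under $m_0$ of a nonempty open subinterval.

To *shrink* a model is to replace $\Omega$ by a small ball about some $m_0(\bar t)$, with closure in the old $\Omega$, and $I$ by a small interval about $\bar t$. After shrinking, the maps and their derivatives are definable and Lipschitz on $\bar\Omega\times\Theta$.

**Theorem 2.** *Let $\mathcal C$ be quasianalytic and let* (H1) *and* (H2) *hold. Every open interval $I_0\subset(a,b)$ contains an interval $I$ carrying a model with the following properties, which persist under shrinking.*

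*(i) No subarc lies in a definable subset of $\mathbb R^k$ with empty interior.*

*(ii) Each $g^i\circ\kappa$ is either identically zero or everywhere negative.*

*(iii) If $t_1<t_*<t_2$ lie in $I$, then every point sufficiently near $m_0(t_*)$ can be reached by a path from $m_0(t_1)$, and can be steered by a path to $m_0(t_2)$.*

Fix such a model and shrink it. Let $C(m)$ be the $\ell\times d$ matrix whose rows are the gradients $g^i_z(\kappa(m))$ for which $g^i\circ\kappa\equiv0$; possibly $\ell=0$. Put $A(m,\theta)=F_z(\kappa(m),\hat w(m,\theta))$. For $\pi\in\mathbb R^d$ define

$$\Delta_0(m,\theta,\pi)=\max_{v\in\mathbb U}\pi\cdot\big[F(\kappa(m),\hat w(m,\theta))-F(\kappa(m),v)\big],\qquad\Gamma_0=\max_{\theta\in\Theta}\Delta_0.$$

Thus $\Delta_0\ge0$ measures the failure of the minimum condition.

We construct definable functions $\Gamma_j(m,\pi)\ge0$, sublinear in $\pi$ and Lipschitz on bounded sets. Their zero sets $K_j(m)=\{\pi:\Gamma_j(m,\pi)=0\}$ are closed convex cones. Given $\Gamma_j$, use (F2) and property (i) to shrink the model so that the following hold near $\bar\Omega$.

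- The span of $K_j(m)$ has constant dimension $d_j$. It has a basis of vectors in $K_j(m)$ that are definable $C^2$ functions of $m$.
- If $P_j(m)$ is the orthogonal projection onto $K_j(m)^\perp$, then every set of columns of $P_jC^T$ has constant rank.

Now set

$$\begin{gathered}B_j=(DP_j)X-P_jA^T,\qquad G_j(m)=P_j(m)C(m)^T\,\mathbb R^\ell_+,\\ \Delta_{j+1}(m,\theta,\pi)=\operatorname{dist}\big(B_j(m,\theta)\pi,\,G_j(m)\big),\qquad\Gamma_{j+1}=\Gamma_j+\max_{\theta\in\Theta}\Delta_{j+1}.\end{gathered}\tag{8}$$

By Carathéodory's theorem and the constant ranks, each $y\in G_j(m)$ equals $P_jC^T\nu$ for some $\nu\ge0$ with $|\nu|\le c|y|$, uniformly on $\bar\Omega$. Hence $\Delta_{j+1}$ is Lipschitz on bounded sets, and $\Gamma_{j+1}$ has the required properties.

The cones decrease. We stop at the first index $j_*$ for which $d_{j_*}=0$ or $d_{j_*}=d_{j_*-1}$.

**Theorem 3.** *In this setting, assume* (H3) *and $d_{j_*}=0$. Then there are $t_1<t_2$ in $I$, a number $\sigma>0$, and a solution of (5) joining $z_0(t_1)$ to $z_0(t_2)-\sigma\mathbf e$.*

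**Proof of Theorem 1** *(Part II: Existence of multipliers).* By (6) and Theorem 3, $d_{j_*}=d_{j_*-1}>0$. The last two cones therefore have the same span. Write $P=P_{j_*-1}$ and $B=B_{j_*-1}$, and evaluate all functions along $(m_0,\theta_0)$.

Let $\pi_l(t)\in K_{j_*}(m_0(t))$ be the chosen basis. By (8) and measurable selection, there are bounded measurable $\nu_l\ge0$ with $B\pi_l=PC^T\nu_l$. Differentiating $P\pi_l=0$ gives

$$P\big(\pi_l'+A^T\pi_l+C^T\nu_l\big)=-B\pi_l+PC^T\nu_l=0.$$

Thus $\pi_l'+A^T\pi_l+C^T\nu_l=\sum_ir_{il}\pi_i$, with bounded measurable coefficients $r_{il}$.

Solve $c_i'=-\sum_lr_{il}c_l$ with all $c_i(\bar t)=1$ at some $\bar t\in I$. On an interval about $\bar t$ all $c_i$ are positive. There $\pi=\sum c_l\pi_l$ and $\nu=\sum c_l\nu_l\ge0$ satisfy

$$\pi'=-A^T\pi-C^T\nu,\qquad0\ne\pi(t)\in K_0(m_0(t)).\tag{9}$$

Write $\pi=(\lambda^0,\Psi^1,\dots,\Psi^N,p)$. Set $\nu^i=0$ for the inactive constraints, and let $\Psi^i$ be a primitive of $\nu^i$ for $i>N$. The equation in (9) says that $\lambda^0$ is constant, that $(\Psi^i)'=\nu^i$, and that $p$ satisfies the adjoint equation in (2).

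The inclusion in (9) says that $w_0=(u_0,0)$ minimizes $\pi\cdot F$ over $\mathbb U$. Varying $u$ gives the minimum condition. Varying $s$ gives $\lambda^0,\Psi^1,\dots,\Psi^N\ge0$. The multiplier is Lipschitz, and it is nondegenerate because $\pi$ does not vanish. □

The passage to subintervals in (b) cannot be avoided.

**Proposition 4.** *There is a problem on $[-1,1]$ with polynomial data, $U=[-1,1]^3$ and one tail constraint, whose unique optimal process has only trivial multipliers on every open interval containing $0$.*

**Proof.** Take $h^0=h^1=0$, $x(1)=0$, and

$$x_1'=2u_1u_2-x_2,\quad x_2'=u_2^2+tu_3^2,\quad L^1=u_1^2-x_1,\quad L^0=-tu_1^2+u_2^4+u_3^4.$$

For a feasible process and $R>0$,

$$\frac d{dt}\Big[e^{Rt}\big(Rx_1+x_2-R^2J^1\big)\Big]=e^{Rt}\big[(Ru_1+u_2)^2+tu_3^2-R^3J^1\big].$$

Integration over $[0,1]$ gives $\int_0^1(Ru_1+u_2)^2dt\le R|x_1(0)|+|x_2(0)|$. Dividing by $R^2$ and letting $R\to\infty$, we find $u_1=0$ a.e. on $[0,1]$. Hence $J^0\ge0$, with equality only for the zero process.

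A multiplier for this process satisfies $p_2'=p_1$ and $p_1'=\Psi^1$. The part of $H$ that is quadratic in the control must be nonnegative, so a.e.

$$p_2\ge0,\qquad tp_2\ge0,\qquad\Psi^1\ge\lambda^0t,\qquad(\Psi^1-\lambda^0t)p_2\ge p_1^2.$$

Thus $p_2=0$ for $t\le0$, and $p_2p_2''\ge(p_2')^2$ for $t>0$. On a component of $\{p_2>0\}$, the function $\log p_2$ would be convex and would tend to $-\infty$ at the finite left endpoint. This is impossible. So $p_2=p_1=\Psi^1=0$, and then $\lambda^0=0$. □

## 3. Proof of Theorem 2

We first note that models on $I_0$ exist. By the uniformization theorem [6, Theorem 0.1], $\mathbb U$ is the image of a compact analytic manifold under an analytic map. Finitely many charts give $\hat w:\hat\Theta\to\mathbb U$ with $\hat w(\Theta)=\mathbb U$. Take $\kappa$ to be the identity and $X=(1,F)$, and obtain $\theta_0$ from Filippov's selection lemma.

The *type* of a model is the sequence whose $r$th term is the number of $r$-dimensional cubes in $\Theta$. Compare two types at the largest index where they differ. This is a well-ordering, so there is a least type among all models on subintervals of $I_0$.

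The following normalization will be used twice. Given a model, choose a $\mathcal C$ submanifold of $\Omega$ of least dimension $s$ that contains a subarc. After restricting the model and changing coordinates, we may assume that

$$\Omega=S\times S',\qquad m_0(I)\subset S\times\{0\},\tag{10}$$

where $S\subset\mathbb R^s$ and $S'\subset\mathbb R^{k-s}$ are open balls. The type is unchanged. We identify $S$ with $S\times\{0\}$.

A definable subset of $S$ with empty interior is a countable union of submanifolds of dimension less than $s$, each of which is $\sigma$-compact. By Baire's theorem and the choice of $s$, it contains no subarc. In particular, by quasianalyticity, a $\mathcal C$ function on $S$ that vanishes on a subarc vanishes identically.

**Lemma 5.** *In a model of least type, let $\phi$ be of class $\mathcal C$ on $\Omega\times\hat\Theta$. If $\phi(m_0(t),\theta_0(t))=0$ for a.e. $t\in I$, then $\phi(m_0(t),\theta)=0$ for all $t\in I$ and $\theta\in\hat\Theta$.*

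**Proof.** Suppose not. After shrinking, there is $\theta_1$ in some cube $\hat\Theta_1=(-2,2)^r$ such that $\phi(\cdot,\theta_1)$ has no zeros. Arrange (10), with $m_0(I)$ in a compact set $S_0\subset S$.

Apply (F3) to $\phi$ on $S\times\hat\Theta_1$ and to the compact set $S_0\times\Theta_1$. We obtain maps $\Phi_l=(\Phi_l^1,\Phi_l^2)$ into $S\times\hat\Theta_1$, defined near $D=[-1,1]^{s+r-1}$. By Sard's theorem, the values of the $\Phi^1_l$ at their critical points in $D$ form a definable set with empty interior. Choose $\bar m=m_0(\bar t)$ outside this set.

Each set $D\cap(\Phi_l^1)^{-1}(\bar m)$ is compact, and it is empty if $r=0$. Near each of its points there are $\mathcal C$ coordinates $(m,\theta')$, with $\theta'\in(-2,2)^{r-1}$, in which $\Phi^1_l$ is the projection onto $m$ and the point has $\theta'=0$. Finitely many of these charts, restricted to $\theta'\in(-1,1)^{r-1}$, cover $D\cap(\Phi_l^1)^{-1}(m)$ for all $m$ near $\bar m$.

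Writing $\Phi_l^2$ in these charts gives finitely many $\mathcal C$ maps $\vartheta_i(m,\theta')$ with values in $\hat\Theta_1$. For $m\in S$ near $\bar m$ they satisfy

$$\{\theta\in\Theta_1:\phi(m,\theta)=0\}\subset\bigcup_i\vartheta_i\big(m,[-1,1]^{r-1}\big).\tag{11}$$

Extend the $\vartheta_i$ to be independent of the $S'$ coordinates, and shrink the model about $\bar m$. Replace $\Theta_1$ by one $(r-1)$-cube for each $i$, on which the maps are $\hat w(m,\vartheta_i(m,\theta'))$ and $X(m,\vartheta_i(m,\theta'))$. If there are no $\vartheta_i$, delete $\Theta_1$.

Identity (7) is preserved, and (11) and Filippov's lemma supply a new $\theta_0$. The resulting model has smaller type, a contradiction. □

**Proof of Theorem 2.** Among the models of least type, choose one with $k$ least. Shrinking preserves both properties.

Suppose that $s<k$ in (10). The $S'$ components of $X$ vanish at $(m_0,\theta_0)$ a.e. By Lemma 5 they vanish along $m_0$ for every $\theta\in\hat\Theta$, and hence on all of $S$. The model therefore restricts to $S$, contrary to the choice of $k$. So $s=k$, which proves (i).

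If $g^i\circ\kappa\not\equiv0$, then by (i) it is nonzero, and so negative, at some $m_0(\bar t)$. Shrinking successively for each $i$ gives (ii).

Let $\mathcal L$ be the Lie algebra generated by the fields $X(\cdot,\theta)$, $\theta\in\Theta$. A minor witnessing its maximal rank is nonzero somewhere on $m_0(I)$, by (i). After shrinking, $\mathcal L$ thus has constant rank. By Frobenius' theorem a subarc lies in a local leaf. The leaf is parametrized by a composition of flows, so it is a $\mathcal C$ submanifold by (F1). Since $s=k$, the rank of $\mathcal L$ is $k$ throughout $\Omega$.

Suppose now that $m_0(t_*)$ is not interior to the set reached by paths from $m_0(t_1)$. Solutions of

$$m'=\tau X(m,\theta),\qquad(\tau,\theta)\in[\tfrac12,2]\times\Theta,$$

are reparametrized paths. So $m_0(t_*)$ lies on the boundary of the set attainable by this system at time $t_*$. Pontryagin's principle for boundary trajectories [1, Theorem 12.1] gives a nowhere zero solution of $\psi'=-X_m(m_0,\theta_0)^T\psi$ such that $(1,\theta_0)$ maximizes $\tau\,\psi\cdot X(m_0,\theta)$ a.e. Varying $\tau$ gives

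$$\psi\cdot X(m_0,\theta_0)=0\quad\text{a.e. on }(t_1,t_*).$$

The field $(X,-X_m^T\psi)$ on $\Omega\times\mathbb R^k$ and the curve $(m_0,\psi)$ define a model on $(t_1,t_*)$ of the same type. Lemma 5 applies to it, and shows that $\psi\cdot X(m_0,\theta)\equiv0$ for every $\theta$.

If $Y$ is a $\mathcal C$ field with $\psi\cdot Y(m_0)\equiv0$, differentiation gives

$$\psi(t)\cdot[X(\cdot,\theta_0(t)),Y](m_0(t))=0\quad\text{a.e.}$$

By Lemma 5 again, this holds identically with any $\theta$ in place of $\theta_0(t)$. By induction, $\psi$ annihilates $\mathcal L$ along $m_0$, contrary to full rank. This proves the first half of (iii). The second half follows in the same way, with time reversed in the use of Pontryagin's principle. Both arguments apply to every shrunken model. □

## 4. Proof of Theorem 3

We show that $d_{j_*}=0$ allows fast steering inside the constraints, at a cost polynomial in the reciprocal of the time allowed. Infinitely many such steps then take us off the boundary and back onto it in finite time. Constants in $O(\cdot)$ depend only on the data and on the objects fixed before the small parameters are chosen.

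A *word* is a piecewise constant function $\theta:[0,T]\to\Theta$, and $T>0$ is its length. A *test* along a word consists of a corresponding path $m$, an $\mathbb R^\ell_+$-valued measure $\mu$ on $[0,T]$, and a solution of

$$\pi(t)=\pi(0)-\int_0^tA^T\pi\,dr-\int_{[0,t)}C^T\,d\mu,\tag{12}$$

with $\sup|\pi|\le1$ and $\|\mu\|\le1$. Here $\|\mu\|$ is the sum of the masses of the components. The *defect* of the test is $\int_0^T\Delta_0(m,\theta,\pi)\,dt$.

**Lemma 6.** *For each $j\le j_*$ there is $\alpha_j\ge1$ with the following property. For every small $\varepsilon>0$ there is a word of length at most $\varepsilon$ along which every test with defect at most $\varepsilon^{\alpha_j}$ satisfies $\Gamma_j(m(t),\pi(t))\le\varepsilon$ for some $t$.*

**Proof.** There is $\gamma\in(0,1/4]$ such that, for small $\eta$, we can choose points $\theta_1,\dots,\theta_q$, with $q\le\eta^{-1/4}$, containing an $O(\eta^\gamma)$-net of each cube of $\Theta$.

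The word will consist of $\lceil\eta^{-1/4}\rceil$ copies of a block of length $O(\eta^{3/4})$. Its length is therefore $O(\eta^{1/2})$. For any test, some block, taken without its right endpoint, has $\mu$-mass at most $\eta^{1/4}$. Call that block *good*. By (12), both $m$ and $\pi$ vary by $O(\eta^{1/4})$ on its closure.

For $j=0$, let the block hold each $\theta_i$ for time $\eta$. If the defect is at most $\eta^2$, each holding interval contains a time at which $\Delta_0(m,\theta_i,\pi)\le\eta$. Since $\Delta_0$ is Lipschitz, $\Gamma_0(m,\pi)=O(\eta^\gamma)$ on the good block.

Suppose the lemma holds for some $j<j_*$. The function $P_j(m)\pi$ vanishes wherever $\Gamma_j$ does. By Łojasiewicz's inequality there is $\beta\ge2$ such that, for small $\eta$ and $|\pi|\le1$,

$$\Gamma_j(m,\pi)\le\eta^\beta\quad\Longrightarrow\quad|P_j(m)\pi|\le\eta^2.\tag{13}$$

Let $W$ be the word for $j$ with parameter $\eta^\beta$. Use the block

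$$W,\ \theta_1,\ W,\ \theta_2,\ \dots,\ \theta_q,\ W,$$

where each $\theta_i$ is held for time $\eta$.

Consider a test with defect at most $\eta^{\beta\alpha_j}$. Its restriction to a copy of $W$ is a test with no larger defect. So the successive copies of $W$ in the good block contain times $\tau_0,\dots,\tau_q$ at which $\Gamma_j\le\eta^\beta$. By (8) and (12),

$$\big[P_j(m)\pi\big]_{\tau_{i-1}}^{\tau_i}=\int_{\tau_{i-1}}^{\tau_i}B_j\pi\,dt-\int_{[\tau_{i-1},\tau_i)}P_jC^T\,d\mu.\tag{14}$$

The left side is $O(\eta^2)$ by (13). The interval consists of the holding interval of $\theta_i$ and two pieces of length at most $\eta^2$. Hence the right side equals

$$\eta B_j(m(\tau_i),\theta_i)\pi(\tau_i)-(P_jC^T)(m(\tau_i))\,\mu([\tau_{i-1},\tau_i))+O(\eta^{5/4}).$$

Dividing by $\eta$ gives $\Delta_{j+1}(m(\tau_i),\theta_i,\pi(\tau_i))=O(\eta^{1/4})$. Since $\Delta_{j+1}$ is Lipschitz, it follows that $\Gamma_{j+1}(m(\tau_0),\pi(\tau_0))=O(\eta^\gamma)$.

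In both cases take $\eta=\varepsilon^{2/\gamma}$. The lemma follows with $\alpha_0=4/\gamma$ and $\alpha_{j+1}=2\beta\alpha_j/\gamma$. □

Write $W_\varepsilon$ and $\alpha$ for the word and exponent belonging to $j_*$. Since $K_{j_*}=\{0\}$, compactness and homogeneity give $|\pi|\le c\,\Gamma_{j_*}(m,\pi)$. Thus, for a test along $W_\varepsilon$,

$$\text{defect}\le\varepsilon^\alpha\quad\Longrightarrow\quad|\pi(\bar t)|=O(\varepsilon)\text{ for some }\bar t.\tag{15}$$

By positive independence, after one more shrinking there is $\xi\in\mathbb R^d$ with $C(m)\xi\le-4$ componentwise on $\bar\Omega$. Also $C\mathbf e=0$. Fix $\delta>0$ so small that $C(m)y\le-2$ for all $m\in\bar\Omega$ and all $y$ in

$$\mathcal Y=\{y:|y-\xi|\le\delta\}\cup\{\xi+\mathbf e,\ \xi/2\}.$$

We use spike variations in the following form ([14, pp. 143–145]; compare [15, Lemma 6]). Given $\phi\in L^1([0,T];\mathbb R^d)$ and $\varrho\in(0,1)$, there are sets $E$ of measure $\varrho T$ for which

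$$\max_t\Big|\int_0^t(\chi_E-\varrho)\phi\,dr\Big|\quad\text{is arbitrarily small.}\tag{16}$$

For a path $m$ along $W_\varepsilon$, let $\bar z$ be the $z$ component of $\kappa(m)$, and let $\bar w=\hat w(m,\theta)$. In the next two lemmas we shift the time interval to $[0,T]$ and suppress the time argument of $F$ and $g$. Put $R=\varepsilon^{-\alpha-1}$ and $\phi_v=F(\bar z,v)-F(\bar z,\bar w)$.

**Lemma 7.** *Let $\varepsilon$ be small. For every path along $W_\varepsilon$ and all $y_0,y_1\in\mathcal Y$, there is a measurable $v:[0,T]\to\mathbb U$ such that the solution of*

$$y'=Ay+R\phi_v,\qquad y(0)=y_0,$$

*satisfies $|y(T)-y_1|<\varepsilon$ and $Cy<-1$ on $[0,T]$.*

**Proof.** By (16) and Gronwall's inequality, the set of pairs $(y(T)-y_1,\,Cy+\mathbf 1)$ has convex closure in $\mathbb R^d\times C([0,T])^\ell$. If the assertion fails, this closure misses the open convex set $\{(y,\phi):|y|<\varepsilon,\ \phi<0\}$. Separation gives $(\pi_+,\mu)\ne0$, with $\mu\ge0$, such that

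$$\pi_+\cdot(y(T)-y_1)+\int_{[0,T]}Cy\cdot d\mu+\|\mu\|\ge0\quad\text{for every }v.\tag{17}$$

Let $\pi$ solve (12) with $\pi(T)=\pi_++C(m(T))^T\mu(\{T\})$. Normalize so that $\max\{\sup|\pi|,\|\mu\|\}=1$. Integration by parts gives

$$\pi_+\cdot y(T)+\int_{[0,T]}Cy\cdot d\mu=\pi(0)\cdot y_0+R\int_0^T\pi\cdot\phi_v\,dt.$$

Choose $v$ measurably to minimize the last integrand. Then (17) becomes

$$0\le R\cdot\text{defect}\le\pi(0)\cdot y_0-\pi_+\cdot y_1+\|\mu\|.\tag{18}$$

The right side is $O(1)$, so the defect is at most $\varepsilon^\alpha$ for small $\varepsilon$. Take $\bar t$ from (15). Since $T\le\varepsilon$,

$$\pi(0)=\int_{[0,\bar t)}C^Td\mu+O(\varepsilon),\qquad-\pi_+=\int_{[\bar t,T]}C^Td\mu+O(\varepsilon).$$

As $Cy_0\le-2$ and $Cy_1\le-2$, the right side of (18) is at most $-\|\mu\|+O(\varepsilon)$. Hence $\|\mu\|=O(\varepsilon)$. By (12) and (15), also $\sup|\pi|=O(\varepsilon)$. This contradicts the normalization. □

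**Lemma 8.** *Let $\varepsilon$ be small and $0<\sigma\le\varepsilon^{2\alpha+3}$. For every path along $W_\varepsilon$ and all $y_0,y_1\in\mathcal Y$, there is a solution $z$ of (5) with $\sup|z-\bar z|=O(\varepsilon)$ and*

$$|z(0)-\bar z(0)-\sigma y_0|\le\delta\sigma/2,\qquad|z(T)-\bar z(T)-\sigma y_1|\le\delta\sigma/2.$$

*Either one of these two errors may be prescribed to be zero.*

**Proof.** Take $v$ and $y$ from Lemma 7. Then $|y|=O(R)$ and $\sigma R^2\le\varepsilon$. Apply (16) to $\phi_v$ with $\varrho=\sigma R$ and error at most $\varepsilon\sigma$. Let $w=v$ on $E$ and $w=\bar w$ elsewhere.

For $\tilde z=\bar z+\sigma y$, Taylor's formula gives

$$F(\tilde z,w)=F(\bar z,\bar w)+\sigma Ay+\chi_E\phi_v+O(\sigma^2R^2+\sigma R\chi_E).$$

Hence $\int(\tilde z'-F(\tilde z,w))\,dt=O(\varepsilon\sigma)$ over every subinterval.

Solve $z'=F(z,w)$ from the prescribed endpoint value, which is within $\varepsilon\sigma$ of the value of $\tilde z$. By Gronwall's inequality the solution exists on $[0,T]$, and

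$$z=\bar z+\sigma y+O(\varepsilon\sigma).$$

This gives the stated estimates. If $g^i\circ\kappa\equiv0$, then

$$g^i(z)=\sigma(Cy)^i+O(\varepsilon\sigma)<0.$$

The other $g^i\circ\kappa$ are negative on the compact set $\bar\Omega$, so those constraints also hold for small $\varepsilon$. □

**Proof of Theorem 3.** Fix $t_1<t_*<t_2$ in $I$. Put $\varepsilon_l=l^{-2}$ and $\sigma_l=2^{-l}$ for $l\ge l_0$. If $l_0$ is large, Lemma 8 applies to every pair $(\varepsilon_l,\sigma_l)$.

Place the words $W_{\varepsilon_{l_0}},W_{\varepsilon_{l_0+1}},\dots$ on consecutive intervals to the right of $t_*$. Place them also on consecutive intervals going to the left, reading each word forward. Since $\sum\varepsilon_l<\infty$, this defines a control on a bounded interval $[s_1,s_2]$.

Let $m$ be its path with $m(t_*)=m_0(t_*)$, and write $\kappa(m(t))=(t,\bar z(t))$. For large $l_0$ this path exists on $[s_1,s_2]$ and stays in the neighborhood given by Theorem 2(iii). By (ii) and (iii), solutions of (5) join $z_0(t_1)$ to $\bar z(s_1)$, and $\bar z(s_2)$ to $z_0(t_2)$. Their time intervals are $[t_1,s_1]$ and $[s_2,t_2]$, by (7).

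Put $\sigma=\sigma_{l_0}$ and start at $\bar z(t_*)+\sigma(\xi+\mathbf e)$. Apply Lemma 8 on the successive words to the right, with exact initial values and $y_1=\xi/2$. A displacement from $\bar z$ lying in $\sigma_l\mathcal Y$ is carried to one within $\delta\sigma_{l+1}$ of $\sigma_{l+1}\xi$. The new displacement lies in $\sigma_{l+1}\mathcal Y$, so the construction continues indefinitely.

The displacement tends to zero and the velocities are bounded. We thus get a solution of (5) ending at $\bar z(s_2)$, which we continue to $z_0(t_2)$. Since $F$ and $g$ do not depend on $z^0$, subtracting $\sigma\mathbf e$ gives a solution from $\bar z(t_*)+\sigma\xi$ to $z_0(t_2)-\sigma\mathbf e$.

On the left, work backward from $\bar z(t_*)+\sigma\xi$. Use Lemma 8 with exact terminal values and $y_0=\xi/2$. The same argument gives a solution from $\bar z(s_1)$ to $\bar z(t_*)+\sigma\xi$, which we precede by the one from $z_0(t_1)$. Joining the two halves at $t_*$ proves the theorem. □

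**Remark.** The step that fails for example (3) is (13). There, with the zero process as the model, the cones also decrease to $\{0\}$. But at $\lambda^0=0$, $\Psi^1=1$, $p=(p_1,0)$, with $0<|p_1|\le1$, we have $|P_0\pi|=|p_1|$ and $\Gamma_0\le e^{-1/p_1^2}$.

In the quasianalytic case, Theorem 1(b) shows that the times near which no nondegenerate multiplier exists form a closed nowhere dense subset of $(a,b)$. By Proposition 4 this set can be nonempty. We do not know whether it must have measure zero.
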